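# The Price of Delayed Rewards in Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) in which states are observed at once and only rewards are delayed. For a function class of eluder dimension $d$ and horizon $H$, Yang et al. (2023) bound the extra regret caused by a delay $\tau$ by $\tilde O(dH^2\mathbb E[\tau])$, even when whole trajectories are delayed. We show that, under Bellman completeness, prompt observation of states improves this bound by a factor of $H$ and no more, up to logarithms. Our main result is a family of two-action MDPs in which a learner must wait for rewards $\tilde\Omega(dH)$ times, although it sees every transition immediately and may change its policy in every episode. We match it with an algorithm whose delay term is $\tilde O(dH\,\mathbb E[\tau])$. The hard class is necessarily nonlinear: for subsets of linear classes, waiting $H$ times suffices.

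## 1 Introduction

In many sequential decision problems, different parts of the feedback arrive at different times. A recommender sees a user's next page immediately, but learns days later whether the session led to a purchase. Such a learner can keep exploring the dynamics while it waits.

Yang et al. (2023) handle stochastic delays by a reduction. An algorithm that works in $N_b$ batches becomes a delay-tolerant one, at an additive cost of about $HN_b\mathbb E[\tau]$. With general function approximation, this gives the delay term $\tilde O(dH^2\mathbb E[\tau])$. They leave the tightness of their MDP bounds open. They also distinguish their model, where the whole trajectory is late, from that of Zhang et al. (2023), where only rewards are late.

One might expect the factor $d$ to disappear in the second model. It counts the directions that must be explored one after another, and exploration is often possible without rewards. This suggests two questions:

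> 1. Must the cost of delay grow with the eluder dimension even if only rewards are delayed?
> 2. How much cheaper are delayed rewards than delayed trajectories?

**Our Contributions.** We answer both questions for Bellman complete classes, up to logarithmic factors.

- **New lower bound:** With unrestricted adaptivity to states, a sample-efficient learner still needs $\tilde\Omega(dH)$ batches of rewards. Hence a reward delay $\tau$ costs $\tilde\Omega(dH\tau)$ (Theorem 1).
- **Matching algorithm:** A weighted optimistic algorithm has delay term $\tilde O(dH\,\mathbb E[\tau])$. It needs no knowledge of the delay distribution and no tail assumption (Theorem 2). A variant of our construction shows that this is impossible for delayed trajectories (Corollary 1).
- **A separation from linear classes:** For subsets of $d$-dimensional linear classes, $H$ batches of rewards suffice for every $d$ (Theorem 3). Eluder dimension and linear dimension therefore behave differently in this problem.

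**Table 1.** Results under Bellman completeness. Delay terms are per unit of $\mathbb E[\tau]$.

| Quantity | Previous Result | This Work |
|---|---|---|
| Delay term, rewards delayed | $\tilde O(dH^2)$ (Yang et al., 2023) | $\tilde\Theta(dH)$ |
| Reward batches, eluder dimension $d$ | $\tilde O(dH)$ (Xiong et al., 2023) | $\tilde\Omega(dH)$ |
| Reward batches, subset of a linear class | $\tilde O(dH)$ (Xiong et al., 2023) | at most $H$ |

### 1.1 Related Works

**RL with delayed feedback.** Howson et al. (2023) study stochastic delays in tabular MDPs. Delayed costs with observed trajectories are studied for adversarial MDPs by Lancewicki et al. (2022) and Kulkarni et al. (2026). Schlisselberg et al. (2026) prove a dimension-dependent lower bound for linear bandits whose delays depend on the losses. Our lower bound uses a known constant delay and a fixed initial state.

**General function approximation.** Yang et al. build on Kong et al. (2021), who treat two settings. One is the Bellman completeness of Jin et al. (2021). The other is the stronger requirement that the class contain the backup of every bounded function, as in linear MDPs. Our lower bounds concern the first setting only. In that setting, Xiong et al. (2023) achieve $O(dH\log K)$ policy switches, so the reduction gives the delay term quoted above.

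**Lower bounds on adaptivity.** Bounds of order $dH$, up to logarithms, are known for policy switches and for deployments of deterministic policies (Gao et al., 2021; Huang et al., 2022; Zhao et al., 2024). For deployments of arbitrary policies, Huang et al. prove $\tilde\Omega(H)$. Johnson et al. (2024) show that $\Omega(\log\log d)$ query batches are needed in a discounted linear setting. None of these results constrains a learner that observes transitions and updates its policy in every episode.

**Techniques.** Making information decay with each wrong guess is an idea of Weisz et al. (2021) and Wang et al. (2021). Our search tree resembles the bisection in refereed computation (Canetti et al., 2011). Algorithm 1 combines GOLF (Jin et al., 2021) with the uncertainty weights developed for corrupted data (He et al., 2022; Ye et al., 2023). It counts pending rewards as zero, like Vernade et al. (2020), and bounds their number like Joulani et al. (2013). Algorithm 2 uses the cancellation of rewards in differences of value functions, as in Chen et al. (2022).

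## 2 Preliminary

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\mathcal F-\mathcal F=\{f-f':f,f'\in\mathcal F\}$. Tildes hide factors polylogarithmic in $d$, $H$, $\tau$, $1/\delta$ and the number of episodes.

**Episodic MDPs.** An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, a fixed initial state $s_1$, transitions $p_h$, and rewards in $[0,1]$ with means $r_h$. Policies may be randomized and may depend on the earlier states and actions of the episode. If $\pi^k$ is played in episode $k$, then
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1).$$

**Function approximation.** Write $V_f(s)=\max_af(s,a)$ and $(\mathcal T_hf)(s,a)=r_h(s,a)+\mathbb E_{s'\sim p_h(\cdot|s,a)}V_f(s')$.

**Assumption 1 (Bellman completeness).** The learner knows classes $\mathcal F_1,\dots,\mathcal F_H$ of functions $\mathcal S\times\mathcal A\to[0,H]$, compact in the supremum norm. With $\mathcal F_{H+1}=\{0\}$, they satisfy $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h\in[H]$.

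This implies $Q_h^\star\in\mathcal F_h$. Let $\mathcal N$ bound the $1/K$-covering numbers of these classes, and let $\iota=\log(2H\mathcal N/\delta)$.

**Definition 1 (Russo and Van Roy, 2013).** A point $y$ is *$\epsilon$-independent* of a sequence $Y$ if some $\Delta\in\mathcal F-\mathcal F$ has $\sum_{y'\in Y}\Delta(y')^2\le\epsilon^2$ and $|\Delta(y)|>\epsilon$. The *eluder dimension* $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, every point is $\epsilon'$-independent of its predecessors.

**RL with delayed rewards.** The delays $\tau_1,\tau_2,\dots$ are i.i.d. nonnegative integers, independent of the MDP. Under *reward delay*, states are observed immediately, and the rewards of episode $k$ arrive at the end of episode $k+\tau_k$. Under *trajectory delay*, the model of Yang et al., nothing from episode $k$ can be used in later episodes before that time.

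## 3 Reward-batched Algorithms for MDPs

The following notion counts how often a learner has to wait.

**Definition 2.** A *reward-batched algorithm* divides its episodes into consecutive batches. Each action may depend on internal randomness, on all states and actions so far, and on the rewards of finished batches. A stopping criterion ends each batch, and this criterion may also read the rewards of the current batch. After the last batch, the algorithm outputs a policy.

**Relation with multi-batched algorithms.** A multi-batched algorithm in the sense of Yang et al. fixes its policies at the start of each batch, so it is reward-batched. The converse fails, because a reward-batched algorithm can run a fully adaptive reward-free exploration procedure inside a single batch.

## 4 A Lower Bound for RL with Delayed Rewards

We want about $dH$ secret words that can only be learned in order, each from a new batch of rewards. The obstacle is that indicators of secret words have exponential eluder dimension, while completeness forces the effect of each secret transition into the class. We use three devices.

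1. **Passwords.** A wrong password ends the episode with probability $1/2$. It also pays a small reward proportional to its Hamming distance from the right one. Transitions reveal only equality, so finding the password requires rewards. But a Bellman backup contains both effects, and their sum determines the Hamming distance. This keeps the eluder dimension small.
2. **A search tree.** One trajectory has room for only about $H$ passwords, so we put a sequence of them in each leaf of a tree. Secret keys route the learner between states that every hypothesis values equally, so the routing does not affect any backup. The end of each leaf exposes the key to the next leaf.
3. **Retraction.** The value of a wrong guess depends on its distance from the keys, so paying that value would expose them. We instead pass the distance-dependent part to a new cycle, which is entered with probability at most $1/2$.

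**Parameters.** Given $d$, $H$ and a word length $m$, let $L$ be the largest integer with $2^9m^92^L\le d$. Set
$$J=2^L,\qquad G=\Big\lfloor\frac H{3m^3}\Big\rfloor,\qquad \gamma=\frac1{4Lm},\qquad \beta=\frac\gamma{4m},\qquad \Lambda=mL+Gm^2+1 .$$

Take a complete binary tree with leaves $1,\dots,J$ from left to right. *Node* $v\in[J-1]$ is the lowest common ancestor of leaves $v$ and $v+1$, so the root is node $J/2$. An instance consists of a *key* $z_v\in\{0,1\}^m$ for each node and *passwords* $c_{j,1},\dots,c_{j,G}\in\{0,1\}^m$ for each leaf $j$.

We regard $z$ as a function on the set of *positions* $E=[J-1]\times[m]$. A *claim* is a partial map $x:E\to\{0,1\}$ whose positions belong to nodes on one root-to-leaf path. Its domain has size $|x|\le Lm$.

An episode is divided into *cycles* of $\Lambda$ steps. A cycle has $mL$ initial steps, then $G$ *windows* of $m^2$ steps, then one last step. Let $g(h)=g$ if step $h$ lies in the $g$-th window of its cycle, and $g(h)=1$ otherwise.

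**States and dynamics.** The actions are $0$ and $1$, and $s_1=\mathsf{node}(J/2,\emptyset,1)$. The following rules apply at steps $h<H$. Rewards are zero unless stated.

- **$\mathsf{node}(v,x,i)$, with $i\in[m]$.** Here $x$ involves only $v$ and its ancestors, and is defined at $(v,1),\dots,(v,i-1)$. Action $a$ produces $x'$ by assigning $a$ to $(v,i)$; if that position is already assigned, $x'=x$.
  - If $i<m$, the next state is $\mathsf{node}(v,x',i+1)$.
  - If $i=m$, the word $x'(v,\cdot)$ is *tested* against $z_v$. The episode moves to the right child if they are equal and to the left child otherwise. It enters a node $v'$ as $\mathsf{node}(v',x',1)$ and a leaf $j$ as $\mathsf{leaf}(j,x',\emptyset)$.
- **$\mathsf{leaf}(j,x,u)$, with $u$ a binary string shorter than $m$.** Action $a$ produces the string $ua$.
  - If $|ua|<m$, the next state is $\mathsf{leaf}(j,x,ua)$.
  - If $|ua|=m$, then $ua$ is *tested* against $c_{j,g(h)}$. The reward is $\beta$ times their Hamming distance. If they differ, the episode moves to $\mathsf{lose}$ with probability $1/2$.
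  - An episode that survives the test moves to $\mathsf{choice}(x,e)$ if $\Lambda$ divides $h+1$, and to $\mathsf{leaf}(j,x,\emptyset)$ otherwise. Here $e$ is the first position of node $j$ at which $x$ is defined and differs from $z$. If there is none, $e=\bot$.
- **$\mathsf{choice}(x,e)$, with $e\in\operatorname{dom}x\cup\{\bot\}$.**
  - Action $0$ leads to $\mathsf{stop}(x,e)$.
  - Action $1$ *retracts*. For each $e'=(v,i)\in\operatorname{dom}x$, it leads to $\mathsf{node}(v,x|_{\{e'\}},1)$ with probability $2\gamma$. It leads to $\mathsf{win}$ with probability $\frac12+\gamma-2\gamma|x|$ and to $\mathsf{lose}$ with probability $\frac12-\gamma$.
- **$\mathsf{stop}(x,e)$, $\mathsf{win}$ and $\mathsf{lose}$** are absorbing.

**The function class.** Let $\rho(\cdot,\cdot)$ count disagreements on the positions where the first argument is defined. Put
$$\psi(p)=\begin{cases}1&p=0,\\ \frac12+\gamma-\gamma p&1\le p\le Lm,\end{cases}\qquad
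\Psi(p,q,l)=\begin{cases}\psi(p)&q=0,\\ \frac12\psi(p)+\beta(q+m-l)&1\le q\le l.\end{cases}$$

A hypothesis consists of $\theta\in\{0,1\}^E$ and words $b_{j,l}\in\{0,1\}^m$ for $j\in[J]$ and $l\in[m]$. Let $I_\theta(x,e)=1$ if $e=\bot$ or $\theta(e)=x(e)$, and $I_\theta(x,e)=0$ otherwise. The class $\mathcal F$ consists of the following functions $f_{\theta,b}$.

| State | Action | Value of $f_{\theta,b}$ |
|---|---|---|
| $\mathsf{node}(v,x,i)$ | $a$ | $\psi(\rho(x',\theta))$ |
| $\mathsf{leaf}(j,x,u)$ | $a$ | $\Psi(\rho(x,\theta),\rho(ua,b_{j,l}),l)$, where $l$ is the length of $ua$ |
| $\mathsf{choice}(x,e)$ | $0$ | $\psi(\rho(x,\theta))\,I_\theta(x,e)$ |
| $\mathsf{choice}(x,e)$ | $1$ | $\frac12+\gamma-\gamma\rho(x,\theta)$ |
| $\mathsf{stop}(x,e)$ | any | $\psi(\rho(x,\theta))\,I_\theta(x,e)$ |
| $\mathsf{win}$, $\mathsf{lose}$ | any | $1$ and $0$, respectively |

The reward at the last step is $r_H=f_{z,0}$. Neither the state space nor $\mathcal F$ depends on the instance.

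**Theorem 1.** Let $d,H,n$ be positive integers and $m=\lceil\log_2(4dH^2n)\rceil$. Suppose $d\ge2^{10}m^9$ and $H\ge3m^3$. Then $N:=JG/2$ is at least $dH/(2^{14}m^{12})$, and the following hold.

(a) Every instance satisfies Assumption 1 with $\mathcal F_1=\dots=\mathcal F_H=\mathcal F$. The functions take values in $[0,1]$, $\log_2|\mathcal F|\le d$, and $\dim_E(\mathcal F,\epsilon)\le d$ for every $\epsilon>0$.

(b) If an algorithm uses fewer than $N$ reward batches of at most $n$ episodes each, then on some instance its output $\hat\pi$ satisfies $\mathbb E[(V_1^\star-V_1^{\hat\pi})(s_1)]\ge1/4$.

(c) Under the constant reward delay $\tau=n$, for every learner and every $K$, some instance has
$$\mathbb E[\operatorname{Regret}(K)]\ge\tfrac14\min\{K,\,N\tau\}.$$

The proof is in Appendix A. A larger leading term cannot absorb this cost. Suppose a learner guarantees expected regret $PK^a+C\tau$, where $a<1$ is fixed and $P$ is polynomial in $d$, $H$ and $\log|\mathcal F|$. Take $K=N\tau$, with $\tau$ a sufficiently large polynomial in $d$ and $H$. Then $m=O(\log(dH))$ and $C\ge N/8=\tilde\Omega(dH)$.

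Turning the rewards into transition probabilities multiplies the stakes by $H$. Together with Theorem 2 below, this separates the two kinds of delay.

**Corollary 1.** Under the conditions of Theorem 1, there is a family of two-action MDPs of horizon $2H$ that satisfies Assumption 1 with common classes of eluder dimension at most $d$. Under the constant trajectory delay $\tau=n$, every learner has $\mathbb E[\operatorname{Regret}(K)]\ge\frac H4\min\{K,N\tau\}$ on some member.

## 5 Upper Bounds for RL with Delayed Rewards

Let $\mathcal D_h=\mathcal F_h-\mathcal F_h$ and $y_h^k=(s_h^k,a_h^k)$. Set $\lambda=C_0H^2\iota$ for a large absolute constant $C_0$. Given weights $w_h^i\in[0,1]$, define
$$\|\Delta\|_{k,h}^2=\lambda+\sum_{i<k}w_h^i\,\Delta(y_h^i)^2 .$$

### 5.1 General Classes

A regression target is a reward plus the value of the next state. Under reward delay only the first term is missing, and it has size at most $1$ rather than $H$. We therefore use every transition immediately, count pending rewards as zero, and reduce the weight of samples whose error could have a large effect.

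**Algorithm 1 (Weighted optimism with pending rewards).** For $k=1,\dots,K$:

1. Let $M_k$ be the number of earlier episodes whose rewards are pending. Set $\hat r_h^i=0$ for these episodes, and let $\hat r_h^i$ be the observed reward $r_h^i$ for the others. Define
$$\mathcal L_{k,h}(\varphi,f)=\sum_{i<k}w_h^i\big(\varphi(y_h^i)-\hat r_h^i-V_f(s_{h+1}^i)\big)^2 .$$
2. Let $\mathcal C_k$ be the set of $f\in\prod_h\mathcal F_h$ such that, for all $h$,
$$\mathcal L_{k,h}(f_h,f_{h+1})\le\min_{\varphi\in\mathcal F_h}\mathcal L_{k,h}(\varphi,f_{h+1})+\lambda .$$
3. Choose $f^k\in\mathcal C_k$ maximizing $V_{f_1}(s_1)$, and play its greedy policy.
4. For each $h$, set $w_h^k=\min\{1,\alpha_k/U_h^k\}$, where
$$U_h^k=\max_{\Delta\in\mathcal D_h}\frac{|\Delta(y_h^k)|}{\|\Delta\|_{k,h}},\qquad \alpha_k=\frac{\sqrt\lambda}{8(1+\ln K)(M_k+1)} .$$

**Theorem 2.** Suppose Assumption 1 holds and $\dim_E(\mathcal F_h,1/K)\le d$ for all $h$, where $d\ge1$. Under reward delay, with probability at least $1-\delta$, Algorithm 1 satisfies
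$$\operatorname{Regret}(K)\le\tilde O\Big(H^2\sqrt{dK\iota}+dH\,(\mathbb E[\tau]+1)\Big).$$

The proof is in Appendix B.

### 5.2 Subsets of Linear Classes

The reward cancels in $\mathcal T_hf-\mathcal T_h\bar f$. A learner can therefore search, without rewards, for two hypotheses that explain the collected data in the same way but predict different values at a step $\ell$. Once no such pair remains, one batch of rewards determines a good action at step $\ell$. Algorithm 2, given in Appendix C, does this for $\ell=1,\dots,H$.

**Theorem 3.** Suppose Assumption 1 holds and $\dim_E(\mathcal D_h,1/n)\le d$ for all $h$, where $d\ge1$. Take $\mathcal N$ at scale $1/n$. Algorithm 2 uses $H$ reward batches of $n$ episodes, and with probability at least $1-\delta$ its output satisfies
$$(V_1^\star-V_1^{\hat\pi})(s_1)\le\tilde O\big(H^3\sqrt{d\iota/n}\big).$$

If $\mathcal F_h$ is a subset of a $d$-dimensional linear class with bounded features and parameters, then so is $\mathcal D_h$. Its eluder dimension is then $d$ times a logarithmic factor at most (Russo and Van Roy, 2013). So Theorem 1 cannot be proved with such a class.

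## 6 Conclusion and Future Work

Under Bellman completeness, the additive price of delayed rewards is $\tilde\Theta(dH\,\mathbb E[\tau])$. Prompt observation of states removes one factor of $H$ from the bound of Yang et al., and the dependence on the eluder dimension remains.

Several questions are left open. We have not optimized the logarithmic factors in Theorem 1, and our algorithms are not computationally efficient in general. Theorem 3 bounds the number of reward batches for subsets of linear classes, but we have not determined the optimal delay term in their regret.

## References

- Canetti, Riva and Rothblum (2011). Practical delegation of computation using multiple servers. CCS.
- Chen, Modi, Krishnamurthy, Jiang and Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. NeurIPS.
- Gao, Xie, Du and Yang (2021). A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv preprint.
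- He, Zhou, Zhang and Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Howson, Pike-Burke and Filippi (2023). Optimism and delays in episodic reinforcement learning. AISTATS.
- Huang, Chen, Zhao, Qin, Jiang and Liu (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR.
- Jin, Liu and Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
- Johnson, Pike-Burke and Rebeschini (2024). Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. ICLR.
- Joulani, György and Szepesvári (2013). Online learning under delayed feedback. ICML.
- Kong, Salakhutdinov, Wang and Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.
- Kulkarni, Nguyen, Chang and Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
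- Lancewicki, Rosenberg and Mansour (2022). Learning adversarial Markov decision processes with delayed feedback. AAAI.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Schlisselberg, Zhang and Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Vernade, Carpentier, Lattimore, Zappella, Ermis and Brückner (2020). Linear bandits with stochastic delayed feedback. ICML.
- Wang, Wang and Kakade (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS.
- Weisz, Amortila and Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT.
- Xiong, Wang and Yang (2023). A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
- Yang, Zhong, Wu, Liu, Wang and Du (2023). A reduction-based framework for sequential decision making with delayed feedback. NeurIPS.
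- Ye, Xiong, Gu and Zhang (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML.
- Zhang, Zhang, Gu and Li (2023). Multi-agent reinforcement learning with reward delays. L4DC.
- Zhao, He and Gu (2024). A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS.

## A Proof of Theorem 1

The conditions give $1\le L\le m$, $J>d/(2^{10}m^9)$ and $G\ge\max\{1,H/(6m^3)\}$. Since $m\ge2$,
$$\frac{dH}{2^{14}m^{12}}\le N\le dH,\qquad m\Lambda\le m^3+Gm^3+m<3Gm^3\le H .$$
The function $\psi$ is strictly decreasing, with $\psi(1)=1/2$ and $\psi>1/4$. We also have $\beta m=\gamma/4\le1/16$ and $2\gamma|x|\le1/2$. So all transition probabilities are valid, and all functions in $\mathcal F$ take values in $[0,1]$. Finally, $\log_2|\mathcal F|\le Jm+Jm^2\le d$.

### A.1 Completeness

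**Lemma 1.** For $h<H$ we have $\mathcal T_hf_{\theta,b}=f_{\theta,b'}$, where $b'_{j,l}=b_{j,l+1}$ for $l<m$ and $b'_{j,m}=c_{j,g(h)}$.

*Proof.* Let $f=f_{\theta,b}$ and $p=\rho(x,\theta)$. We first compute $V_f$.

- At a node state, some action adds no disagreement with $\theta$. So $V_f=\psi(p)$.
- At a choice state with $p=0$, action $0$ has value $1$. If $p\ge1$, action $1$ has value $\psi(p)$ and action $0$ has no more. So $V_f=\psi(p)$, whatever $e$ is.
- At $\mathsf{leaf}(j,x,u)$, let $q=\rho(u,b_{j,|u|+1})$. If $q=0$, the matching bit gives $\psi(p)$, and the other bit gives at most $\psi(p)/2+\beta m<\psi(p)$. If $q\ge1$, the mismatching bit is best and gives $\psi(p)/2+\beta(q+m-|u|)$. In both cases $V_f=\Psi(p,q,|u|)$, which equals $\psi(p)$ when $u=\emptyset$.

Now we compute the backup. From a node state, the next state has value $\psi(\rho(x',\theta))$, whatever the outcome of a test.

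From a leaf state with $l=|ua|<m$, the next state has value $\Psi(p,\rho(ua,b_{j,l+1}),l)$. For $l=m$, let $q=\rho(ua,c_{j,g(h)})$. Both possible successors of a surviving episode have value $\psi(p)$. The backup is therefore $\psi(p)$ if $q=0$, and $\beta q+\psi(p)/2$ otherwise. This equals $\Psi(p,q,m)$.

A one-position claim has value $1$ if it agrees with $\theta$ and $1/2$ otherwise. So the backup of a retraction is
$$2\gamma\big(|x|-\tfrac p2\big)+\tfrac12+\gamma-2\gamma|x|=\tfrac12+\gamma-\gamma p .$$
Action $0$ at a choice state, and both actions at an absorbing state, lead to a state with the value given in the table. ∎

Since $\mathcal T_H0=f_{z,0}$, Assumption 1 holds, and every $Q_h^\star$ has the form $f_{z,b}$. In particular $V_1^\star(s_1)=1$.

Call an episode *good* if its first $m$ actions spell the root key $z_{J/2}$. These steps pay nothing. If the episode is not good, the optimal value after them is at most $\psi(1)=1/2$. Hence every policy satisfies
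$$(V_1^\star-V_1^\pi)(s_1)\ge\tfrac12\Pr\nolimits_\pi[\text{the episode is not good}].\tag{1}$$

### A.2 Eluder Dimension

**Lemma 2.** For every $\epsilon>0$, $\dim_E(\mathcal F,\epsilon)\le2^9m^9J\le d$.

*Proof.* Let $\Phi(\theta,b)$ be the vector that lists the bits of $b$ and the products $\theta(e)\theta(e')$ for positions on a common root-to-leaf path, including $e=e'$. Such a pair is specified by its deeper position and by one of at most $Lm$ positions at or above that node. So $\Phi$ has dimension $D\le Jm^2+JLm^2\le2Jm^3$.

Give each state-action pair a *signature*:

- $\rho(x',\theta)$ at node states;
- $\big(\rho(x,\theta),\rho(ua,b_{j,|ua|})\big)$ at leaf states;
- $\rho(x,\theta)$ for retractions;
- $(1+\rho(x,\theta))I_\theta(x,e)$ for action $0$ at choice states and at stop states;
- $0$ at $\mathsf{win}$ and $\mathsf{lose}$.

Each signature is an affine function of $\Phi$. We claim that two hypotheses have the same value at a pair exactly when they have the same signature there.

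Outside leaf states, this holds because $\psi$ is positive and injective and $\gamma>0$. At a leaf state, both $\psi(p)$ and $\psi(p)/2$ are multiples of $\gamma/2$. For $q\ge1$, the term $\beta(q+m-l)$ lies in $[\beta,\gamma/4]$. So the residue of $\Psi(p,q,l)$ modulo $\gamma/2$ determines $q$, and the value then determines $p$. This proves the claim. Note also that all values are multiples of $\beta$.

Consider a sequence $y_1,y_2,\dots$ as in Definition 1, and let $f_t-f_t'$ witness the independence of $y_t$. Necessarily $\epsilon'<1$. So $f_t$ and $f_t'$ differ at fewer than $\beta^{-2}$ of the earlier points.

Process the sequence in order, using $\beta^{-2}$ bins. At time $t$, some bin contains no point at which $f_t$ and $f'_t$ differ. Put $y_t$ in that bin. The vector $\Phi_t-\Phi_t'$ of these two hypotheses is annihilated by the linear parts of the signatures already in the bin, but not by that of $y_t$.

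Each insertion thus lowers the dimension of the bin's common kernel, so a bin receives at most $D$ points. The sequence has length at most $D\beta^{-2}\le2Jm^3\cdot256L^2m^4\le2^9m^9J$. ∎

Lemmas 1 and 2 prove part (a).

### A.3 One Password per Reward Batch

**Lemma 3.** Draw all keys and passwords independently and uniformly. Consider an algorithm with at most $N$ reward batches of at most $n$ episodes each. With probability at least $1/2$, none of its episodes is good.

*Proof.* Write $t\in[N]$ as $t=(j-1)G+g$, with $j\in[J/2]$ and $g\in[G]$. Let $\xi_t=c_{j,g}$ if $g<G$, and $\xi_t=(c_{j,G},z_j)$ if $g=G$. During batch $t$, call the words in $\xi_1,\dots,\xi_{t-1}$ *open*, and all other keys and passwords *closed*. The open keys are $z_1,\dots,z_{j-1}$. In particular, the root key is closed in every batch.

**An ideal process.** Run the algorithm under the true rules, with three changes in batch $t=(j-1)G+g$.

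1. A test against a closed word moves the episode as if the two words differed. Rewards at leaf tests keep their true formula.
2. An episode is *cut*, meaning sent to $\mathsf{lose}$, when it survives the last test of window $g$ in leaf $j$. It is also cut when it would enter a node state after its $m$-th cycle.
3. The last reward is $1$ at $\mathsf{win}$ and at $\mathsf{stop}(x,\bot)$, and $0$ at the other absorbing states.

Since $m\Lambda<H$, every ideal episode is in an absorbing state at step $H$.

To handle the stopping criterion, first generate $n$ episodes as if it never fired. Then apply it and discard the episodes after the stopping point. This is legitimate because actions do not use the rewards of the current batch.

**What the ideal process reveals.** In batch $t$, the leftmost leaf below the current vertex always has index at most $j$. This is true at the root, and a left move does not change that leaf. A right move occurs only at a node $v<j$, and makes that leaf $v+1\le j$. A retraction returns to a node already visited.

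So only leaves $1,\dots,j$ are entered. In a leaf $j'<j$, all passwords are open, and so is the key $z_{j'}$ that determines $e$. In leaf $j$, the episode never gets past window $g$ and never reaches a choice state.

Therefore the transitions of batch $t$ use only $\xi_1,\dots,\xi_{t-1}$, and its rewards use only $\xi_1,\dots,\xi_t$. By induction on $t$, the states and actions of all $n$ episodes of batch $t$ are functions of $\xi_1,\dots,\xi_{t-1}$ and of coins independent of the instance. They are thus independent of the words that are closed in that batch.

**Exceptional episodes.** Call an ideal episode *exceptional* if it is cut, or if it tests a word against a closed word that is equal to it.

- An episode makes at most $H$ tests, so an equality with a closed word has probability at most $H2^{-m}$.
- An episode enters leaf $j$ at most once, and window $g$ has $m$ tests. So the first kind of cut has probability at most $2^{-m}$.
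- Each choice state starts another cycle with probability at most $1/2$. So the second kind of cut has probability at most $2^{-m}$.

The probability that any episode is exceptional is at most $Nn(H+2)2^{-m}\le2dH^2n\,2^{-m}\le1/2$.

**Coupling.** Use the same instance and coins in the real and ideal processes, and suppose that no episode is exceptional. Then changes 1 and 2 have no effect. It remains to check change 3 at a reached state $\mathsf{stop}(x,e)$.

If $e\ne\bot$, then $z(e)\ne x(e)$, so the true reward is $0$. Suppose $e=\bot$, and let $j'$ be the leaf of the last cycle. The claim $x$ consists of the words tested at the nodes visited in that cycle. If the cycle had a left move, the last one would be at node $j'$, giving $e\ne\bot$. So all its node tests succeeded, $\rho(x,z)=0$, and the true reward is $1$.

The two processes therefore coincide. A good episode would be exceptional, since the root key is closed, so no episode is good. ∎

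*Proof of Theorem 1(b) and (c).* For (b), run the output policy once as an extra batch. By Lemma 3, this episode fails to be good with probability at least $1/2$. By (1), the expected suboptimality is at least $1/4$.

For (c), divide the first $\min\{K,N\tau\}$ episodes into consecutive blocks of length $\tau$, the last possibly shorter. No reward from a block arrives during that block, so the learner is reward-batched. By Lemma 3 and (1), each of these episodes has expected regret at least $1/4$.

Both bounds hold on average over instances, and hence for some instance. ∎

### A.4 Proof of Corollary 1

Modify each instance as follows.

- At a leaf test with distance $q$, pay nothing, and move probability $\beta q$ from $\mathsf{lose}$ to $\mathsf{win}$.
- At step $H$, pay nothing. Move to $\mathsf{win}$ with probability $f_{z,0}(s,a)$, and to $\mathsf{lose}$ otherwise.
- At steps $H+1,\dots,2H$, keep the state fixed and pay $\mathbb 1\{s=\mathsf{win}\}$.

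Use the class $\{Hf:f\in\mathcal F\}$ for $h\le H$, and the single function $(2H-h+1)\mathbb 1\{s=\mathsf{win}\}$ for $h>H$. Every $f\in\mathcal F$ values $\mathsf{win}$ at $1$ and $\mathsf{lose}$ at $0$, so the calculation in Lemma 1 still gives completeness. Lemma 2 holds at all scales, so it applies to the rescaled class. Inequality (1) now holds with $H/2$ in place of $1/2$.

A learner with trajectory delay $\tau$ on the new instance can be simulated on the old one, with reward batches of length $\tau$. Run its policy until a leaf test sends the episode to $\mathsf{lose}$, or until step $H$. When the batch ends, the reward $r$ of that step becomes available. Declare the next state to be $\mathsf{win}$ with probability $2r$ in the first case and $r$ in the second, and $\mathsf{lose}$ otherwise. The rest of the trajectory can be generated without knowing the instance.

The simulated trajectories have the right law and the same first $m$ actions. By Lemma 3, each of the first $\min\{K,N\tau\}$ episodes has expected regret at least $H/4$. ∎

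## B Proof of Theorem 2

For $f\in\mathcal F_{h+1}$, let $\eta_h^i(f)=r_h^i+V_f(s_{h+1}^i)-(\mathcal T_hf)(y_h^i)$.

**Lemma 4.** Suppose each $w_h^i\in[0,1]$ is determined before $r_h^i$ and $s_{h+1}^i$ are drawn. With probability at least $1-\delta/(3H)$, for all $h$, $k\le K+1$, $f\in\mathcal F_{h+1}$ and $\Delta\in\mathcal D_h-\mathcal D_h$,
$$\Big|2\sum_{i<k}w_h^i\Delta(y_h^i)\eta_h^i(f)\Big|\le\tfrac14\|\Delta\|_{k,h}^2 .$$
Since $0\in\mathcal D_h$, this includes every $\Delta\in\mathcal D_h$.

*Proof.* Fix $h$, $f$ and $\Delta$. The noise has conditional mean zero and absolute value at most $2H$. Hoeffding's lemma and Ville's inequality give, with probability at least $1-\delta'$ and for all $k$,
$$\Big|2\sum_{i<k}w_h^i\Delta(y_h^i)\eta_h^i(f)\Big|\le8tH^2\sum_{i<k}w_h^i\Delta(y_h^i)^2+\frac{\log(2/\delta')}t ,$$
where we take $t=1/(32H^2)$.

Apply a union bound over $h$ and over covers for $f$ and the four functions that make up $\Delta$. This involves at most $H\mathcal N^5$ choices. Replacing each function by a neighbor at distance $1/K$ changes both sides by $O(H)$. For large $C_0$, the additive terms total at most $\lambda/4$. ∎

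The next lemma is a weighted form of the pigeonhole argument of Russo and Van Roy (2013). Related bounds appear in Kong et al. (2021) and Zhao et al. (2024).

**Lemma 5.** Let $\dim_E(\mathcal H,1/K)\le d$. For $k\in[K]$, let $y_k$ be a point, let $w_k\in[1/(8K^2),1]$, and let $\Delta_k\in\mathcal H-\mathcal H$ satisfy $|\Delta_k|\le2H$. Then
$$\sum_{k=1}^K\frac{w_k\Delta_k(y_k)^2}{\lambda+\sum_{i<k}w_i\Delta_k(y_i)^2}\le\Gamma:=C_1d\log^3(2HK)$$
for an absolute constant $C_1$.

*Proof.* Terms with $|\Delta_k(y_k)|\le1/K$ total at most $1$. Divide the other indices into $O(\log^2(2HK))$ groups. Within a group, $w_k\in(\omega/2,\omega]$ and $|\Delta_k(y_k)|\in(\epsilon,2\epsilon]$, for some $\omega\le1$ and $\epsilon\in[1/K,2H)$.

Process one group in order. Put each $y_k$ in the first bin of whose contents it is $\epsilon$-independent; an empty bin always qualifies. Each bin receives at most $d$ points.

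If $y_k$ goes into bin $t$, then $\Delta_k^2$ sums to more than $\epsilon^2$ on each earlier bin. Since $\lambda\ge4H^2$, the denominator is at least $t\omega\epsilon^2/2$. The numerator is at most $4\omega\epsilon^2$, so the term is at most $8/t$. The group contributes at most $8d(1+\ln K)$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 4.

**Part 1: Pending rewards.** Let $i_1<i_2<\cdots$ be the episodes pending at the start of episode $k$. The first $t-1$ of them were also pending at the start of episode $i_t$, so $M_{i_t}+1\ge t$. Hence $\sum_t\alpha_{i_t}\le\sqrt\lambda/8$.

For $\Delta\in\mathcal D_h$ and $i<k$, we have $w_h^i|\Delta(y_h^i)|\le w_h^iU_h^i\|\Delta\|_{i,h}\le\alpha_i\|\Delta\|_{k,h}$. Rewards lie in $[0,1]$, so
$$\Big|2\sum_{i<k}w_h^i\Delta(y_h^i)(r_h^i-\hat r_h^i)\Big|\le\tfrac14\sqrt\lambda\,\|\Delta\|_{k,h}\le\tfrac14\|\Delta\|_{k,h}^2 .$$

**Part 2: Confidence sets.** Let $\varphi\in\mathcal F_h$ and $f\in\mathcal F_{h+1}$. By completeness, $\Delta=\varphi-\mathcal T_hf$ lies in $\mathcal D_h$. Expanding the squares and using Lemma 4 and Part 1,
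$$\begin{aligned}\mathcal L_{k,h}(\varphi,f)-\mathcal L_{k,h}(\mathcal T_hf,f)&=\|\Delta\|_{k,h}^2-\lambda-2\sum_{i<k}w_h^i\Delta(y_h^i)\big(\eta_h^i(f)-r_h^i+\hat r_h^i\big)\\&\ge\tfrac12\|\Delta\|_{k,h}^2-\lambda .\end{aligned}$$
The last expression is at least $-\lambda$, so $Q^\star\in\mathcal C_k$. The same inequality shows that every $f\in\mathcal C_k$ satisfies
$$\|f_h-\mathcal T_hf_{h+1}\|_{k,h}^2\le4\lambda\quad\text{for all }h.\tag{2}$$

**Part 3: Regret.** Let $\Delta_h^k=f_h^k-\mathcal T_hf_{h+1}^k$. Optimism and telescoping along the greedy policy give
$$(V_1^\star-V_1^{\pi^k})(s_1)\le V_{f_1^k}(s_1)-V_1^{\pi^k}(s_1)=\mathbb E_{\pi^k}\sum_h\Delta_h^k(s_h,a_h).$$
By (2), $|\Delta_h^k(y_h^k)|\le2\sqrt\lambda\,U_h^k$. By the Azuma–Hoeffding inequality, outside an event of probability $\delta/3$,
$$\operatorname{Regret}(K)\le2\sqrt\lambda\sum_{h,k}U_h^k+O\big(H^2\sqrt{K\iota}\big).$$

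Since $U_h^k\le1$ and $M_k+1\le K$, all weights are at least $1/(8K^2)$. Lemma 5 with $\mathcal H=\mathcal F_h$ gives $\sum_kw_h^k(U_h^k)^2\le\Gamma$.

By Cauchy–Schwarz, the indices with $w_h^k=1$ contribute at most $\sqrt{K\Gamma}$ to $\sum_kU_h^k$. For the other indices, $U_h^k=w_h^k(U_h^k)^2/\alpha_k$, so they contribute at most $\Gamma/\min_k\alpha_k$. Therefore
$$\operatorname{Regret}(K)\le2H\sqrt{\lambda K\Gamma}+16H\Gamma(1+\ln K)\big(1+\max_kM_k\big)+O\big(H^2\sqrt{K\iota}\big).$$

Finally, $M_k=\sum_{i<k}\mathbb 1\{\tau_i\ge k-i\}$ is a sum of independent indicators whose means total at most $\mathbb E[\tau]$. So $\mathbb E[2^{M_k}]\le e^{\mathbb E[\tau]}$. By Markov's inequality and a union bound, $\max_kM_k\le2\mathbb E[\tau]+\log_2(3K/\delta)$ outside an event of probability $\delta/3$. This proves the theorem. ∎

## C Proof of Theorem 3

**Algorithm 2 (One reward batch per step).** For $\ell=1,\dots,H$, run a batch of $n$ episodes, using only the data of that batch and unit weights.

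1. Before episode $k$ of the batch, define for $\varphi\in\mathcal D_h$ and $f,\bar f\in\mathcal F_{h+1}$
$$\mathcal L^0_{k,h}(\varphi;f,\bar f)=\sum_{i<k}\big(\varphi(y_h^i)-V_f(s_{h+1}^i)+V_{\bar f}(s_{h+1}^i)\big)^2 .$$
Let $\mathcal P_k$ be the set of pairs $f,\bar f\in\prod_h\mathcal F_h$ such that, for all $h$,
$$\mathcal L^0_{k,h}(f_h-\bar f_h;f_{h+1},\bar f_{h+1})\le\min_{\varphi\in\mathcal D_h}\mathcal L^0_{k,h}(\varphi;f_{h+1},\bar f_{h+1})+6\lambda .$$
2. Follow $\hat\pi_1,\dots,\hat\pi_{\ell-1}$ to a state $s_\ell$. Choose a pair and an action attaining
$$W_k(s_\ell):=\max_{(f,\bar f)\in\mathcal P_k}\max_a\,(f_\ell-\bar f_\ell)(s_\ell,a).$$
Play that action, and then act greedily for $f$.
3. After $n$ episodes, receive the rewards. Choose any $\hat f$ in the set $\mathcal C_{n+1}$ of Algorithm 1, and let $\hat\pi_\ell$ be greedy for $\hat f_\ell$.

Output $\hat\pi=(\hat\pi_1,\dots,\hat\pi_H)$.

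*Proof of Theorem 3.* Fix $\ell$ and condition on the earlier batches. Let $\mu_\ell$ be the law of $s_\ell$ under $\hat\pi_1,\dots,\hat\pi_{\ell-1}$. Work on the event of Lemma 4, with $K=n$.

For $f,\bar f\in\mathcal F_{h+1}$, the function $\varphi^\circ=\mathcal T_hf-\mathcal T_h\bar f$ lies in $\mathcal D_h$. The regression noise in $\mathcal L^0_{k,h}$ is $\eta_h^i(f)-\eta_h^i(\bar f)$. Applying Lemma 4 to each of these two terms, with $\Delta=\varphi-\varphi^\circ$, gives
$$\tfrac12\|\Delta\|_{k,h}^2-\lambda\le\mathcal L^0_{k,h}(\varphi;f,\bar f)-\mathcal L^0_{k,h}(\varphi^\circ;f,\bar f)\le\tfrac32\|\Delta\|_{k,h}^2-\lambda .$$

For a pair of sequences $(f,\bar f)$, put $R_h=(f_h-\bar f_h)-(\mathcal T_hf_{h+1}-\mathcal T_h\bar f_{h+1})$. The display has two consequences.

(i) Every pair in $\mathcal P_k$ has $\|R_h\|_{k,h}^2\le14\lambda$ for all $h$.

(ii) Every pair with $\|R_h\|_{k,h}^2\le4\lambda$ for all $h$ belongs to $\mathcal P_k$.

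No reward is pending in step 3, so (2) holds for $\hat f$ with $k=n+1$. The pairs $(\hat f,Q^\star)$ and $(Q^\star,\hat f)$ have $R_h=\pm(\hat f_h-\mathcal T_h\hat f_{h+1})$. Since $\|\cdot\|_{k,h}$ is nondecreasing in $k$, (ii) puts both pairs in every $\mathcal P_k$. Thus
$$\max_a|\hat f_\ell-Q_\ell^\star|(s,a)\le W_k(s)\quad\text{for all }s\text{ and }k\le n.\tag{3}$$

Let $(f,\bar f)$ be the pair chosen in episode $k$, with residuals $R_h^k$. After step $\ell$ the actions are greedy for $f$, so $(V_{f_h}-V_{\bar f_h})(s_h^k)\le(f_h-\bar f_h)(y_h^k)$ for $h>\ell$. Telescoping gives
$$\mathbb E_{s\sim\mu_\ell}W_k(s)\le\mathbb E\Big[\sum_{h\ge\ell}R_h^k(y_h^k)\ \Big|\ \text{earlier episodes}\Big].$$

By (i), Cauchy–Schwarz and Lemma 5 with $\mathcal H=\mathcal D_h$, we have $\sum_k|R_h^k(y_h^k)|\le\sqrt{14\lambda n\Gamma}$ for each $h$. Combining this with (3) and the Azuma–Hoeffding inequality, outside a further event of probability $\delta/(3H)$,
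$$\mathbb E_{s\sim\mu_\ell}\max_a|\hat f_\ell-Q_\ell^\star|(s,a)\le H\sqrt{14\lambda\Gamma/n}+O\big(H^2\sqrt{\iota/n}\big)=\tilde O\big(H^2\sqrt{d\iota/n}\big).$$

Take a union bound over $\ell$. The law of $s_\ell$ under the output policy is $\mu_\ell$, so the performance difference identity gives
$$\begin{aligned}(V_1^\star-V_1^{\hat\pi})(s_1)&=\sum_{\ell=1}^H\mathbb E_{s\sim\mu_\ell}\big[V_\ell^\star(s)-Q_\ell^\star(s,\hat\pi_\ell(s))\big]\\&\le2H\cdot\tilde O\big(H^2\sqrt{d\iota/n}\big),\end{aligned}$$
which completes the proof. ∎
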